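\documentclass{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\crp}{\textsf{CRP}}
\newcommand{\corrdp}{\textsf{CorrDP}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\bP}{\mathbf P}
\newcommand{\bs}{\mathbf s}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Protecting Sensitive Features under Arbitrary Correlation,\\ with Minimax Rates for Private ERM}
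\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trained model can disclose a sensitive feature through other features that are correlated with it. Existing remedies shrink the privacy budget of those other features as the correlation grows, and they revert to standard differential privacy (DP) when it is strong. We show that, with a trusted curator and $n$ independent records, the right budget is about $\log n$. If about $r$ random records are discarded for each sensitive value, then any $\epsilon_0$-DP algorithm protects the sensitive feature at level $O(\sqrt{e^{\epsilon_0}\log(1/\delta)/r})$. This holds for every correlation, against an adversary who knows the correlation and all other records. Conversely, a mechanism that protects even one bit in this sense reveals at most $\log n+O(1)$ nats about any record. For convex empirical risk minimization in dimension $m$ with $K$ sensitive values, we show that the minimax excess risk is, up to a logarithmic factor,
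\[
\min\Big\{1,\ \frac{\sqrt m}{n\epsilon},\ \frac1n\Big(\sqrt m+\Big(\frac{Km}{\epsilon^2}\Big)^{1/3}+\frac K\epsilon\Big)\Big\}.
\]
In high dimension the optimal risk depends neither on $\epsilon$ nor on the assumed bound on the correlation, provided that bound is at least $1/n$ in total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP, \citet{dmns}) gives every part of a record the same protection. Often only a small part, such as a diagnosis, calls for a stringent guarantee, and the remaining measurements could tolerate a weaker one. One would like to pay for the stringent guarantee only on the small part.

Correlation stands in the way. An adversary who learns a patient's measurements from a model can use them to infer the diagnosis. \citet{corrdp} address this with \corrdp, which gives sensitive features the budget $\epsilon$ and insensitive features the budget $\epsilon/TV$, where $TV$ is a total variation measure of their dependence. The analyst must know or estimate this quantity. Moreover, it is close to $1$ whenever the measurements jointly predict the diagnosis well, and then the relaxation disappears.

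The stakes are clearest in empirical risk minimization (ERM). With $n$ records and $m$ parameters, the optimal excess risk under DP is $\tilde\Theta(\sqrt m/(n\epsilon))$ \citep{bst}. \citet{corrdp} give a bound with the number of sensitive features in place of $m$, assuming weak correlation and a coordinatewise structure of the gradients. This leaves open what is possible for general losses and correlations. It also leaves open which budget is actually needed to prevent the inference that motivates the definition.

We take the prevention of that inference as the requirement and ask two questions. (1) How much protection must the insensitive features receive, if the sensitive ones are to be safe under every correlation? (2) What is the best excess risk under this requirement?

\paragraph{Contributions.}
We call a mechanism \emph{correlation-robustly private} (\crp) if it hides a person's sensitive value from an adversary who knows the conditional law of the insensitive features, whatever that law is, and who also knows every other record.
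\begin{enumerate}
\item \textbf{Amplification by Discarding:} Discarding about $r$ random records per sensitive value makes any $\epsilon_0$-DP algorithm \crp\ with
$\epsilon=O\big((1-e^{-\epsilon_0})\sqrt{e^{\epsilon_0}\log(1/\delta)/r}\big)$ (Theorem~\ref{thm:amp}). This has the form of the bound for amplification by shuffling, but it applies to arbitrary central algorithms. Nothing about the correlation is estimated, and the insensitive features may even determine the sensitive ones.
\item \textbf{A Matching Converse:} Every \crp\ mechanism reveals at most $\log n+2\epsilon$ nats about a record, and it can be converted into a fully DP mechanism on $O(n^2)$ records (Theorem~\ref{thm:converse}). Together, the two theorems place the answer to question (1) at $(1+o(1))\log n$.
\item \textbf{Minimax Rates for ERM:} We answer question (2) for convex Lipschitz losses, up to one factor of $\log(1/\delta)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The rate has a cube-root regime with no counterpart under DP. In high dimension it is $\Theta(\sqrt{m/\log n}/n)$, which is smaller than the DP rate by a factor of order $\log(n)/\epsilon$ (Corollary~\ref{cor:highdim}).
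\item \textbf{Unspecified Sensitive Features:} A DP algorithm run on a secret random half of an i.i.d.\ sample protects every attribute of prevalence $p$ at level $O(\sqrt{e^{\epsilon_0}\log(1/\delta)/(pn)})$ (Corollary~\ref{cor:all}).
\end{enumerate}

\subsection{Related work}

\textbf{Feature-Level Privacy.}
Semi-sensitive DP leaves the insensitive features unprotected and admits dimension-free ERM rates \citep{ghazi}. Our lower bound shows that such rates are lost once the guarantee must survive correlation. The closest works are \citet{corrdp} and \citet{bcdp}. The latter defines Bayesian coordinate DP, a local-model counterpart of \crp. It shows that a mechanism with budget $c$ on one coordinate and $\epsilon_0$ on the whole record leaks at most $\min\{c+\log(1+\tau(e^{\epsilon_0}-1)),\epsilon_0\}$ about that coordinate, where $\tau$ is the correlation strength of Definition~\ref{def:corr}. Neither work improves on DP under arbitrary correlation.

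\textbf{Distributional Guarantees.}
\crp\ is an instance of Pufferfish privacy \citep{pufferfish}, with the informed adversary of \citet{informed}. Noiseless and partial-knowledge privacy \citep{noiseless,coupled,partial} benefit from the adversary's uncertainty about the other records, and our adversary has none. The general attribute inference bounds of \citet{swanberg} let the adversary choose the other records, and they do not improve with $n$. To our knowledge, no earlier bound for general DP algorithms decays with the sample size against an informed adversary while keeping most of the data.

\textbf{Privacy Amplification.}
Subsampling amplifies DP substantially only if most records are dropped \citep{bbg}. Shuffling requires local randomizers \citep{efmrtt,clones}. Crowd-blending privacy \citep{crowd} and sampled $k$-anonymity \citep{lqs} hide a person among records that the mechanism treats almost identically. We use their idea of randomizing the size of a crowd, but our crowds share only a distribution. Lemma~\ref{lem:cover} is a version of the classical soft-covering lemma \citep{wyner,hanverdu}, and similar averages of likelihood ratios appear in \citet{blanket} and \citet{allocation}. The new step is to let the discarded records serve as the codebook. Our lower bounds build on fingerprinting \citep{buv,dssuv} and on the group privacy argument of \citet{su}.

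\section{CRP: setup and mechanisms}\label{sec:setup}

A record is a pair $(s,u)$. Here $s\in[K]$ is the joint value of the sensitive features, which we call the record's \emph{class}, and $u\in\cU$ collects everything else. All spaces are standard Borel. Throughout, $n,K\ge2$, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and
\[
\delta_0:=\delta/50,\qquad \lambda:=\log(1/\delta_0).
\]
For random variables, or their laws, write $V\preceq_{\epsilon,\delta}V'$ if $\Pr(V\in O)\le e^\epsilon\Pr(V'\in O)+\delta$ for all events $O$. Write $V\approx_{\epsilon,\delta}V'$ if this holds in both directions. DP always refers to replacing one record, and $\cD_{-i}$ is the dataset $\cD$ without record $i$.

\begin{definition}[Correlation]\label{def:corr}
A \emph{correlation} is a tuple $\bP=(P_1,\dots,P_K)$ of distributions on $\cU$. Its \emph{strength} is $\max_{s,s'}TV(P_s,P_{s'})$. For $\bs\in[K]^n$, we write $\cD\sim(\bP,\bs)$ if $\cD=((s_j,U_j))_{j\le n}$ with independent $U_j\sim P_{s_j}$.
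\end{definition}

\begin{definition}[\crp]\label{def:crp}
A mechanism $\cM$ is $(\epsilon,\delta)$-\crp\ if, for every correlation $\bP$, every $i$, and all $\bs,\bs'$ that differ only in position $i$,
\[
(\cM(\cD),\cD_{-i})\approx_{\epsilon,\delta}(\cM(\cD'),\cD'_{-i}),\qquad\text{where }\cD\sim(\bP,\bs),\ \cD'\sim(\bP,\bs').
\]
It is \crp\ \emph{at strength $\tau$} if this holds for all $\bP$ of strength at most $\tau$.
\end{definition}

The classes are worst-case. When the target's class changes, the law of the target's other features changes with it, so leakage through correlation is counted. Every $(\epsilon,\delta)$-DP mechanism is $(\epsilon,\delta)$-\crp.

\begin{remark}
The adversary does not observe $U_i$. If it does know some categorical features of the target, such as sex and region, we can append them to $s$. The guarantee then holds conditionally on them.
\end{remark}

We measure the protection of the insensitive features in two ways. The second is a conditional, single-record form of max-information \citep{maxinfo}.

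\begin{definition}[Budget of the Insensitive Features]\label{def:budget}
An algorithm $\cA$ is \emph{$(\epsilon_0,\delta')$-DP in $u$} if $\cA(\cD)\approx_{\epsilon_0,\delta'}\cA(\cD')$ whenever $\cD,\cD'$ differ only in the $u$-part of one record. It has \emph{record information at most $(\epsilon_0,\delta')$} if, for all $\bP,\bs,i$, with $\cD\sim(\bP,\bs)$ and an independent $U_i'\sim P_{s_i}$,
\begin{equation}\label{eq:recinfo}
(\cA(\cD),\cD_{-i},U_i)\preceq_{\epsilon_0,\delta'}(\cA(\cD),\cD_{-i},U_i').
\end{equation}
\end{definition}

Exchanging the roles of $U_i$ and $U_i'$ shows that DP in $u$ implies \eqref{eq:recinfo} in both directions. Neither condition restricts how $\cA$ uses the classes.

\subsection{The Discarding Mechanism}

\begin{definition}[Discarding Mechanism]\label{def:discard}
Let $\cA$ accept datasets of every size, let $r\ge1$ be an integer, and put $w=\lceil4\lambda/\epsilon\rceil$. Independently for each class $s$, with $n_s$ records:
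\begin{enumerate}
\item draw $Z_s\in\{0,\dots,2w\}$ with $\Pr(Z_s=z)\propto e^{-\epsilon|z-w|/4}$;
\item keep a uniformly random set of $\max\{n_s-r-Z_s,0\}$ records of the class.
\end{enumerate}
Then run $\cA$ on the kept records, in uniformly random order, and release its output.
\end{definition}

\begin{theorem}[Amplification by Discarding]\label{thm:amp}
Let $\epsilon_0>0$, and suppose that one of the following holds at every input size:
\begin{enumerate}
\item[(a)] $\cA$ has record information at most $(\epsilon_0,\delta_0)$, and $v=e^{\epsilon_0}$;
\item[(b)] $\cA$ is $(\epsilon_0,\delta_0)$-DP in $u$, and $v=e^{\epsilon_0}+e^{-\epsilon_0}-2$.
\end{enumerate}
If $r\ge256\,v\lambda/\epsilon^2$, then the discarding mechanism is $(\epsilon,\delta)$-\crp. In case (b) it is also $(2\epsilon_0+\epsilon,\,e^{\epsilon_0}\delta)$-DP.
\end{theorem}

The proof is in Appendix~\ref{app:amp}. The idea is to replace the target, when it is kept, by a random discarded record of the same class. The adversary knows all the candidates but not which one is used. The candidates are at least $r$ independent draws from the target's own distribution. The likelihood ratio between the two experiments is therefore an average of at least $r$ independent variables with mean one and variance at most $v$, and it concentrates. After this replacement, the target affects only the number of records kept from its class, which $Z_s$ hides.

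The last sentence of the theorem is a fallback that needs no assumption on the data or the adversary. Also, $\cA$ may be an adaptive composition of many DP analyses. A curator can thus discard once, keep the selection secret, and track $\epsilon_0$ by ordinary DP accounting.

\subsection{A Converse}

\begin{theorem}[Necessity]\label{thm:converse}
Let $\cM$ be $(\epsilon,\delta)$-\crp\ on datasets of size $n$.
\begin{enumerate}
\item[(a)] $\cM$ has record information at most $(\log n+2\epsilon,\,6n\delta)$.
\item[(b)] Let $\epsilon'\in(0,1]$ and $N\ge8n^2/\epsilon'$. Running $\cM$ on $n$ draws with replacement from a dataset of size $N$ is $(\epsilon',2\delta)$-DP. On i.i.d.\ data, the output is within total variation $\epsilon'/16$ of the output of $\cM$ on $n$ i.i.d.\ records.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:converse}, plants a value $u$ in one class with probability $1/n$. With constant probability no other record receives the planted value, and then strong evidence of $u$ would expose the target's class.

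Fix $K$ and $\epsilon$, and let $\delta=n^{-a}$ for a constant $a>1$. With $r=\lceil n/\log n\rceil$, Theorem~\ref{thm:amp}(a) shows that record information $\log n-O(\log\log n)$ suffices after discarding $o(n)$ records. Theorem~\ref{thm:converse}(a) shows that more than $\log n+2\epsilon$ is impossible.

Part (b) transfers impossibility results from DP. For example, \citet{almm} show that no $(0.1,O(1/(N^2\log N)))$-DP algorithm with $N$ samples learns thresholds on $\R$ to error $1/16$ with probability $15/16$. Hence, for large $n$ and $\delta\le n^{-5}$, no \crp\ mechanism does so with probability $0.95$. This is true even if the whole labelled example is insensitive and $s$ is a single extra bit.

\section{CRP ERM}\label{sec:erm}

Let $F(\theta,\cD)=\frac1n\sum_j\ell(\theta;(s_j,u_j))$, and define the excess risk $R(\theta)=F(\theta,\cD)-\min_{\theta'\in\Theta}F(\theta',\cD)$.

\begin{assumption}[Convex Lipschitz Loss]\label{asp:loss}
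The set $\Theta\subset\R^m$ is compact and convex with diameter $D$. For every record $x$, the function $\ell(\cdot;x)$ is convex, with subgradients $\nabla\ell$ of norm at most $L$.
\end{assumption}

The features may enter the loss in any way. The \emph{minimax risk} is the smallest worst-case expected excess risk of a private mechanism, for the hardest problem satisfying Assumption~\ref{asp:loss}.

\subsection{CRP-GD Algorithm and Guarantees}

Algorithm~\ref{alg:gd} applies Theorem~\ref{thm:amp} to noisy gradient descent. Its choice of $\epsilon_0$ balances the gradient noise against the discarded records.

\begin{algorithm}[htb]
\caption{\crp\ Gradient Descent (\crp-GD)}\label{alg:gd}
\begin{algorithmic}[1]
\STATE Set $\Gamma=\epsilon^2\sqrt{m/\lambda}/K$, \ $\epsilon_0=\min\{\lambda,\log(1+\Gamma^{1/3})\}$, \ $r=\lceil256(e^{\epsilon_0}+e^{-\epsilon_0}-2)\lambda/\epsilon^2\rceil$.
\STATE Set $T=n^2$, \ $\sigma=4L\sqrt\lambda/\epsilon_0$, \ $\alpha=D/\sqrt{T(L^2+m\sigma^2)}$, and fix $\theta_1\in\Theta$.
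\STATE Choose the kept records as in Definition~\ref{def:discard}.
\FOR{$t=1,\dots,T$}
\STATE Draw $z_t\sim\mathcal N(0,\sigma^2I_m)$ and set
$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\alpha(\frac1n\sum_{x\text{ kept}}\nabla\ell(\theta_t;x)+z_t)\big)$.
\ENDFOR
\RETURN $\theta^{priv}=\frac1T\sum_{t\le T}\theta_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of \crp-GD]\label{thm:upper}
Under Assumption~\ref{asp:loss}, Algorithm~\ref{alg:gd} is $(\epsilon,\delta)$-\crp. On every dataset,
\[
\E R(\theta^{priv})=O\bigg(\frac{LD}{n}\Big(\frac{\sqrt{m\lambda}}{\epsilon_0}+\frac{K\lambda}{\epsilon}\Big)\bigg)
=O\bigg(\frac{LD}n\Big(\sqrt{m\lambda}+\Big(\frac{Km\lambda^2}{\epsilon^2}\Big)^{1/3}+\frac{K\lambda}\epsilon\Big)\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Standard DP gives the alternative bound $O(LD\sqrt{m\lambda}/(n\epsilon))$, and a constant output gives $LD$. For example, if $K=2$, $m=n$ and $\epsilon=n^{-1/4}$, then the excess risk falls from $\tilde\Theta(n^{-1/4})$ under DP to $\tilde O(n^{-1/2})$.

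\subsection{Lower Bound}

The best of these three bounds is optimal up to a factor $O(\lambda)$.

\begin{theorem}[Lower Bound for \crp\ Mechanisms]\label{thm:lower}
There is an absolute constant $C$ such that, if $n\ge C$, $\delta\le n^{-3}$ and $m\ge C\lambda$, then the minimax risk under $(\epsilon,\delta)$-\crp\ is
\[
\Omega\bigg(LD\min\Big\{1,\ \frac{\sqrt{m\lambda}}{n\epsilon},\ \frac1n\Big(\sqrt{\frac m{\log n}}+\Big(\frac{Km\lambda}{\epsilon^2}\Big)^{1/3}+\frac{K\lambda}\epsilon\Big)\Big\}\bigg).
\]
The bound $\Omega(LD\min\{1,\sqrt{m/\log n}/n\})$ holds even under \crp\ at strength $1/n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A standard fingerprinting attack correlates the output with the target's record, which our adversary does not have. We correlate it instead with the part of the class mean that the \emph{other} records leave undetermined. The adversary knows $\bP$ and can compute this residual, whereas the mechanism can learn about it only from the target.

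With $t$ records per class, the residual has correlation about $t^{-1/2}$ with the target. Accuracy then forces $Kt^{3/2}\epsilon\gtrsim\sqrt m$, up to logarithms. Solving for $Kt$ gives the cube root. The term $\sqrt{m/\log n}$ comes from the argument behind Theorem~\ref{thm:converse}.

\begin{corollary}[Exact Rate in High Dimension]\label{cor:highdim}
Fix constants $a\ge3$ and $c>0$. Let $\delta=n^{-a}$ and $K/\epsilon^2\le n^{-c}\sqrt m$. For all large $n$ and every $\tau\in[1/n,1]$, the minimax risk under $(\epsilon,\delta)$-\crp\ at strength $\tau$ is
\[
\Theta\bigg(LD\min\Big\{1,\ \frac1n\sqrt{\frac{m}{\log n}}\Big\}\bigg),
\]
with constants that depend only on $a$ and $c$.
\end{corollary}
\begin{proof}
Here $\lambda=\Theta(\log n)$ and $\Gamma\ge n^c/\sqrt\lambda$, so $\epsilon_0=\Theta(\log n)$. Also $K\lambda/\epsilon\le\lambda n^{-c}\sqrt m$. Theorem~\ref{thm:upper} gives the upper bound. Since $m\ge n^{2c}\ge C\lambda$, Theorem~\ref{thm:lower} gives the lower bound.
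\end{proof}

In this regime, a promise that the correlation has strength at most $1/n$ improves the optimal risk by only a constant factor.

\begin{remark}
Our strength parameter conditions on $s$, whereas the distance in \corrdp\ conditions on $u$. The last claim of Theorem~\ref{thm:lower} uses only correlations with $P_2=\dots=P_K$ and $P_1\ge(1-1/n)P_2$. Suppose class $1$ has population frequency $1-\pi$. Then every posterior given $u$ puts mass at least $1-2\pi$ on class $1$, so any two posteriors are within total variation $2\pi$. For a rare sensitive condition, these correlations are therefore weak in both senses.
\end{remark}

\section{Amplification without a list of sensitive values}\label{sec:oblivious}

Definition~\ref{def:discard} needs the classes to be named in advance. This is inconvenient if the sensitive features are continuous or numerous, or if the adversary's side information is unknown. Independent discarding removes this requirement.

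Let $\cA$ be $(\epsilon_0,\delta_0)$-DP at every input size, on any record space. Let $\cM_q$ discard each record independently with probability $q\in(0,1)$, and run $\cA$ on the rest in random order.

\begin{theorem}[Guarantee for Every Crowd]\label{thm:poisson}
Suppose that record $i$ and $c$ other records are i.i.d.\ from some distribution, and that the remaining records are arbitrary and fixed. If $qc\ge200e^{\epsilon_0}\lambda/\epsilon^2$, then
\[
(\cM_q(\cD),\cD_{-i})\approx_{\epsilon,9\delta_0}(\cM_q(\cD_{-i}),\cD_{-i}).
\]
\end{theorem}

\begin{corollary}[All Common Attributes]\label{cor:all}
Let $\cD=(X_1,\dots,X_n)$ be i.i.d.\ from any $P$, and let $E,E'$ be any events with $P(E),P(E')\ge p$. If $qp(n-1)\ge400e^{\epsilon_0}\lambda/\epsilon^2$, then the laws of $(\cM_q(\cD),\cD_{-i})$ given $X_i\in E$ and given $X_i\in E'$ are related by $\approx_{2\epsilon,\delta}$.
\end{corollary}

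Both proofs are in Appendix~\ref{app:poisson}. For $q=1/2$, the usual subsampling bound improves $\epsilon_0$ by at most a factor of two. Corollary~\ref{cor:all} instead gives a guarantee that decays like $1/\sqrt{pn}$. Side information about the target is handled by intersecting it with both $E$ and $E'$.

\section{Discussion}\label{sec:discuss}

The budget that insensitive features can receive is governed by how many people share the target's distribution. Discarding a few records exploits this without any model of the correlation, and for convex ERM no other method does substantially better.

The results have limits. First, \crp\ is a different guarantee from \corrdp. It assumes independent records, and an adversary with no information about the target's insensitive features beyond the class distribution. If side information singles out the target, only the fallback DP guarantee remains. Second, outside Corollary~\ref{cor:highdim} our ERM bounds can differ by a factor $O(\log(1/\delta))$. Third, we do not know whether the quadratic overhead in Theorem~\ref{thm:converse}(b) is necessary for some statistical task.

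\appendix

\section{Omitted Proofs}

We use three standard properties of $\preceq_{\epsilon,\delta}$. It extends from events to test functions with values in $[0,1]$. It is preserved by post-processing and by mixtures with common weights. Finally, if $V_{j-1}\preceq_{\epsilon_j,\delta'}V_j$ for $j=1,\dots,g$, then
\begin{equation}\label{eq:chain}
V_0\preceq_{\epsilon_1+\dots+\epsilon_g,\ \delta''}V_g,\qquad \delta''=\delta'\sum_{j=1}^g e^{\epsilon_1+\dots+\epsilon_{j-1}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:amp}}\label{app:amp}

\subsubsection{Helper Lemmas}

\begin{lemma}[Soft Covering]\label{lem:cover}
Let $(U,Y)$ have law $J$, and let $J_0$ be the product of its marginals. Suppose that either (a) $J\preceq_{\epsilon_0,\delta_0}J_0$ and $v=e^{\epsilon_0}$, or (b) $J\approx_{\epsilon_0,\delta_0}J_0$ and $v=e^{\epsilon_0}+e^{-\epsilon_0}-2$.

Let $U_1,\dots,U_h$ be independent copies of $U$, and let $I$ be uniform on $[h]$. Draw $Y_{\rm in}$ from the conditional law of $Y$ given $U=U_I$. Let $Y_{\rm out}$ be an independent copy of $Y$. If $\eta\in(0,1]$ and $h\ge16v\lambda/\eta^2$, then
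\[
(Y_{\rm in},U_1,\dots,U_h)\approx_{\eta,7\delta_0}(Y_{\rm out},U_1,\dots,U_h).
\]
\end{lemma}

\begin{proof}
Call the two laws $Q_{\rm in}$ and $Q_{\rm out}$. In case (b) with $\eta\ge\epsilon_0$, the claim follows by conditioning on $I$. So assume $\eta<\epsilon_0$ in that case. Put $a_+=e^{\epsilon_0}$. Put $a_-=0$ in case (a) and $a_-=e^{-\epsilon_0}$ in case (b).

\emph{Reduction to a bounded density.} Take the density of the absolutely continuous part of $J$ with respect to $J_0$, clip it to $[a_-,a_+]$, and call the result $\tilde\Lambda$. The positive and negative parts of $J-\tilde\Lambda J_0$ are $(J-a_+J_0)_+$ and $(a_-J_0-J)_+$. Each has mass at most $\delta_0$. Hence $\|J-\tilde\Lambda J_0\|_1\le2\delta_0$. Taking $Y$-marginals, the function $\bar\Lambda(y)=\E\tilde\Lambda(U,y)$ satisfies $\E|\bar\Lambda(Y)-1|\le2\delta_0$.

For each $y$, form the convex combination of $\tilde\Lambda(\cdot,y)$ with a constant that has mean exactly one. Use the constant $a_-$ if $\bar\Lambda(y)>1$, and $a_+$ otherwise. Call the result $\Lambda(\cdot,y)$. The change has a single sign, so its $L^1$ norm is $|\bar\Lambda(y)-1|$. Thus $\Lambda\in[a_-,a_+]$ and $TV(J,\Lambda J_0)\le2\delta_0$. Averaging over $I$, the law $Q_{\rm in}$ is within total variation $2\delta_0$ of
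\[
Q^*=(1+X)\,Q_{\rm out},\qquad X=\frac1h\sum_{j=1}^h\big(\Lambda(U_j,Y)-1\big).
\]

\emph{Concentration.} Under $Q_{\rm out}$ and given $Y$, the summands are i.i.d.\ and centered. Since $\E(a_+-\Lambda)(\Lambda-a_-)\ge0$, their variance is at most $(a_+-1)(1-a_-)\le v$. They are also bounded in absolute value by $2v/\eta$. This is clear in case (a). In case (b) they are bounded by $e^{\epsilon_0}-1=v/(1-e^{-\epsilon_0})$, and $1-e^{-\epsilon_0}\ge1-e^{-\eta}\ge\eta/2$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E e^{zhX}\le e^{hz^2v}$ for $|z|\le\eta/(2v)$. The choice $z=-\eta/(4v)$ gives
\[
\Pr(X<-\eta/2)\le e^{-h\eta^2/(16v)}\le\delta_0 .
\]
For $z=\eta/(2v)$ we have $zh\ge1$, so
\[
\E(X-\eta)_+\le\E e^{zh(X-\eta)}\le e^{-h\eta^2/(4v)}\le\delta_0 .
\]
Since $1-\eta/2\ge e^{-\eta}$ and $1+\eta\le e^\eta$, these bounds give $Q^*\approx_{\eta,\delta_0}Q_{\rm out}$. Passing from $Q^*$ to $Q_{\rm in}$ adds at most $2e^\eta\delta_0\le6\delta_0$.
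\end{proof}

\begin{lemma}[Removing the Target from Its Crowd]\label{lem:crowd}
Let $\cA$ and $v$ be as in Theorem~\ref{thm:amp}, and let $\cD\sim(\bP,\bs)$. Let $\cC$ be a set of $c$ indices other than $i$, all of class $s_i$. Fix $0\le k\le c$ and a set of kept indices outside $\cC\cup\{i\}$. Let $O_1$ be the output of $\cA$, with its input in random order, when a uniform $k$-subset of $\cC\cup\{i\}$ is kept as well. Define $O_0$ in the same way with a uniform $k$-subset of $\cC$. If $\eta\in(0,1]$, and either $k=0$ or $c+1-k\ge16v\lambda/\eta^2$, then
\[
(O_1,\cD_{-i})\approx_{\eta,7\delta_0}(O_0,\cD_{-i}).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Otherwise, let $\cC_0$ be a uniform $(k-1)$-subset of $\cC$, and let $I$ be uniform on $\cC\setminus\cC_0$. The subset used by $O_0$ has the law of $\cC_0\cup\{I\}$. The subset used by $O_1$ is a mixture of $\cC_0\cup\{I\}$ and $\cC_0\cup\{i\}$. It therefore suffices to compare these two choices for fixed $\cC_0$.

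Let $Y$ consist of the output obtained with $\cC_0\cup\{i\}$, together with all records outside $(\cC\setminus\cC_0)\cup\{i\}$. Apply \eqref{eq:recinfo} to each ordering of the kept records, average over orderings, and append the other records in $Y$, which are independent. This shows that $(U_i,Y)$ satisfies the hypothesis of Lemma~\ref{lem:cover}.

The $h=c+1-k$ variables $U_j$ with $j\in\cC\setminus\cC_0$ are independent copies of $U_i$, independent of $(U_i,Y)$. So keeping $i$ is the experiment ``out'' of Lemma~\ref{lem:cover}, and keeping $I$ is the experiment ``in''.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:amp}}

\begin{proof}
Let $\cM$ be the discarding mechanism. Let $\cC$ index the $c$ other records in the class $s$ of record $i$. Define a hybrid $\mathcal H$ that computes $k=\max\{c+1-r-Z_s,0\}$ as $\cM$ does, but keeps a uniform $k$-subset of $\cC$. This is possible because $r\ge1$. Other classes are treated as in $\cM$.

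If $k\ge1$, then $c+1-k\ge r$. Condition on $k$ and on the kept indices of the other classes. Lemma~\ref{lem:crowd} with $\eta=\epsilon/4$ gives
\begin{equation}\label{eq:step1}
(\cM(\cD),\cD_{-i})\approx_{\epsilon/4,7\delta_0}(\mathcal H(\cD),\cD_{-i}).
\end{equation}
Next, $\mathcal H(\cD)$ is exactly $\cM(\cD_{-i})$ with $Z_s$ replaced by $Z_s-1$. Adjacent probabilities of $Z_s$ have ratio $e^{\pm\epsilon/4}$, and each endpoint has probability at most $e^{-\epsilon w/4}\le\delta_0$. Hence
\begin{equation}\label{eq:step2}
(\mathcal H(\cD),\cD_{-i})\approx_{\epsilon/4,\delta_0}(\cM(\cD_{-i}),\cD_{-i}).
\end{equation}
The law on the right does not depend on $s_i$. The two views in Definition~\ref{def:crp} are therefore joined by four steps, each with parameters at most $(\epsilon/4,7\delta_0)$. By \eqref{eq:chain}, the total additive error is at most $7\delta_0(1+e^{1/4}+e^{1/2}+e^{3/4})\le\delta$. This proves \crp.

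In case (b), fix any dataset. Exchanging $i$ and $I$ in the proof of Lemma~\ref{lem:crowd} changes the $u$-part of one input of $\cA$. So $\cM(\cD)\approx_{\epsilon_0,\delta_0}\mathcal H(\cD)$. Relation \eqref{eq:step2} also holds for fixed data. For two datasets differing in record $i$, \eqref{eq:chain} then gives the parameters $(2\epsilon_0+\epsilon/2,\,5e^{\epsilon_0}\delta_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Write $\cD^{i\to x}$ for $\cD$ with record $i$ replaced by $x$, and $\mathbf 1_x$ for the point mass at $x$.

\begin{lemma}[One-Sided Stability]\label{lem:onesided}
Let $\cM$ be $(\epsilon,\delta)$-\crp\ and $\cD\sim(\bP,\bs)$. For every $i$, every record $x$, and every $[0,1]$-valued function $\phi$,
\[
\E\,\phi(\cM(\cD^{i\to x}),\cD_{-i})\le ne^{2\epsilon}\,\E\,\phi(\cM(\cD),\cD_{-i})+6n\delta .
\]
If $P_1=\dots=P_K$, then \crp\ at strength $1/n$ suffices.
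\end{lemma}

\begin{proof}
Let $f(x)$ denote the left side, and put $\bar f(s)=\int f(s,u)\,dP_s(u)$. Write $x=(a,u)$ and choose a class $a'\neq a$. Form $\tilde\bP$ from $\bP$ by replacing $P_a$ with $\tilde P_a=(1-\frac1n)P_a+\frac1n\mathbf 1_u$. Define
\[
\omega(\cD_{-i})=\prod_{j\ne i:\ s_j=a}\Big(1-\frac1n\Big)\frac{dP_a}{d\tilde P_a}(U_j)\ \in[0,1].
\]
The law of $\cD_{-i}$ under $\tilde\bP$, weighted by $\omega$, is $\gamma$ times its law under $\bP$, where $\gamma\ge(1-1/n)^{n-1}\ge1/e$.

Apply \crp\ under $\tilde\bP$ to the test function $\omega\phi$, with the target in class $a$ and in class $a'$. In the first case the target equals $x$ with probability at least $1/n$. Hence
\[
\frac\gamma nf(x)\le e^\epsilon\gamma\bar f(a')+\delta .
\]
Applying \crp\ under $\bP$ gives $\bar f(a')\le e^\epsilon\bar f(s_i)+\delta$. Therefore $f(x)\le ne^{2\epsilon}\bar f(s_i)+n(e^\epsilon+e)\delta$, as claimed. If all $P_s$ are equal, then $\bP$ and $\tilde\bP$ both have strength at most $1/n$.
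\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Fix an event for the triples in \eqref{eq:recinfo}. Apply Lemma~\ref{lem:onesided} with $x=(s_i,u)$, taking $\phi$ to be the indicator of the section of the event at $u$. Then integrate over $u\sim P_{s_i}$.

(b) Let $\cD$ be i.i.d.\ from any distribution on records. Given its classes, it has the form in Definition~\ref{def:corr}. Averaging Lemma~\ref{lem:onesided} over the classes gives, for every event $O$ and record $x'$,
\[
\Pr(\cM(\cD^{i\to x'})\in O)\le8n\big(\Pr(\cM(\cD)\in O)+\delta\big).
\]
Let $Q$ be the empirical distribution of a dataset of size $N$, and consider the neighbor in which $x$ is replaced by $x'$. For $t\in[0,1/N]$, put $Q_t=Q+t(\mathbf 1_{x'}-\mathbf 1_x)$. Let $\psi(t)=\Pr(\cM(\cD)\in O)$ for $\cD\sim Q_t^n$. This is a polynomial in $t$, and
\[
\psi'(t)=\sum_{i=1}^n\Big[\Pr(\cM(\cD^{i\to x'})\in O)-\Pr(\cM(\cD^{i\to x})\in O)\Big]\le8n^2(\psi(t)+\delta).
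\]
So $\psi(1/N)+\delta\le e^{\epsilon'}(\psi(0)+\delta)$, which gives $(\epsilon',2\delta)$-DP. Finally, the $n$ sampled indices are distinct except with probability at most $n^2/(2N)\le\epsilon'/16$. When they are distinct, an i.i.d.\ input yields $n$ i.i.d.\ records.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Privacy.} Treat $n$ as a fixed parameter of the gradient loop. At any input size, each step has $\ell_2$-sensitivity $\Delta=2L/n$. By \citet{zcdp}, $T$ adaptive Gaussian mechanisms are $(\rho+2\sqrt{\rho\lambda},e^{-\lambda})$-DP, where $\rho=T\Delta^2/(2\sigma^2)$. Here $\rho=\epsilon_0^2/(8\lambda)$. Since $\epsilon_0\le\lambda$, we have $\rho+2\sqrt{\rho\lambda}\le\epsilon_0/8+\epsilon_0/\sqrt2\le\epsilon_0$. Theorem~\ref{thm:amp}(b) applies.

\emph{Utility.} Condition on the kept set, and let $F_0(\theta)=\frac1n\sum_{x\text{ kept}}\ell(\theta;x)$. Let $\hat\theta$ minimize $F(\cdot,\cD)$. By convexity and nonexpansiveness of the projection,
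\[
\E\|\theta_{t+1}-\hat\theta\|^2\le\E\|\theta_t-\hat\theta\|^2-2\alpha\,\E[F_0(\theta_t)-F_0(\hat\theta)]+\alpha^2(L^2+m\sigma^2).
\]
Summing over $t$ gives
\[
\E F_0(\theta^{priv})-F_0(\hat\theta)\le D\sqrt{\frac{L^2+m\sigma^2}{T}}\le\frac{LD}n\Big(1+\frac{4\sqrt{m\lambda}}{\epsilon_0}\Big).
\]
Each discarded record adds at most $LD/n$ to the excess risk. The number discarded is at most $K(r+2w)\le256Kv\lambda/\epsilon^2+O(K\lambda/\epsilon)$, where $v=e^{\epsilon_0}+e^{-\epsilon_0}-2$. We have $v\le(e^{\epsilon_0}-1)^2\le\Gamma^{2/3}$ and $\epsilon_0\le\Gamma^{1/3}$. Hence
\[
\frac{Kv\lambda}{\epsilon^2}\le\sqrt{m\lambda}\,\Gamma^{-1/3}\le\frac{\sqrt{m\lambda}}{\epsilon_0}.
\]
This proves the first bound. The second follows from $1/\epsilon_0\le1+\Gamma^{-1/3}$ and $\sqrt{m\lambda}\,\Gamma^{-1/3}=(Km\lambda^2/\epsilon^2)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

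By rescaling, we may take $L=1$ and $D=2$. Let $\Theta$ be the unit ball and $\cU=\R^m$. Let $\clip$ be the projection onto the ball of radius $5\sqrt m$, and set
\[
\ell(\theta;(s,u))=-\langle\theta,\clip(u)\rangle/(5\sqrt m).
\]
We construct random datasets on which the output $\theta$ of the mechanism has large expected excess risk. Both constructions use a hidden vector $\mu\sim\mathcal N(0,I_m)$.

\subsubsection{Helper Lemmas}

Suppose $U=\mu+V/20$, where $V$ is independent of $\mu$ with law $\mathcal N(0,I_m)$ or $\mathcal N(0,2I_m)$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$,
\begin{equation}\label{eq:clip}
\E\|\clip(U)-\mu\|\le\frac{\sqrt{2m}}{20}+\frac{\E\|U\|^2}{20\sqrt m}\le0.121\sqrt m .
\end{equation}

\begin{lemma}[Small Alignment Implies Large Risk]\label{lem:risk}
Let $N>0$ be a number such that $\zeta=\sum_j\clip(U_j)-N\mu$ satisfies $\E\|\zeta\|\le N\sqrt m/8$. If $\E\langle\theta,\mu\rangle\le\sqrt m/4$, then $\E R(\theta)\ge N/(20n)$.
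\end{lemma}
\begin{proof}
We have $5n\sqrt m\,R(\theta)=\|N\mu+\zeta\|-\langle\theta,N\mu+\zeta\rangle\ge N(\|\mu\|-\langle\theta,\mu\rangle)-2\|\zeta\|$. Take expectations and use $\E\|\mu\|\ge\E\|\mu\|_1/\sqrt m=\sqrt{2m/\pi}\ge\frac34\sqrt m$.
\end{proof}

\begin{lemma}[From a Tail Bound to a Mean]\label{lem:tail}
Let $G\sim\mathcal N(0,I_m)$, and let $\theta$ be any random vector in the unit ball. If $z\ge0$ and $\Pr(\langle\theta,G\rangle>z)\le p$, then $\E\langle\theta,G\rangle\le z+1+p\sqrt m$.
\end{lemma}
\begin{proof}
Pointwise, $\langle\theta,G\rangle\le z+\sqrt m\,\mathbb I\{\langle\theta,G\rangle>z\}+(\|G\|-\sqrt m)_+$. The last term has mean at most $1$, because $\E\|G\|\le\sqrt m$ and $\operatorname{Var}\|G\|\le1$.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Construction 1: the terms involving $K$.}
Put
\[
g=\min\{n,\lfloor\lambda/(10\epsilon)\rfloor\},\qquad H=\sqrt{m/\lambda}/320 .
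\]
Both are at least $1$ when $C$ is large. Take $k\le K-1$ active classes $1,\dots,k$. Each consists of $b$ blocks of $g$ records, and $N=kbg\le n$. All other records have class $K$ and $U_j=0$. For an active record, let
\[
U_j=\mu+(\xi_{s_j}+W_j)/20,
\]
where $\mu$, the $\xi_s$ and the $W_j$ are independent $\mathcal N(0,I_m)$ vectors. Given $(\mu,\xi)$, the data follow the correlation with $P_s=\mathcal N(\mu+\xi_s/20,\,I_m/400)$ for $s\le k$ and $P_s=\mathbf 1_0$ otherwise.

For a block $B$ of class $s$, define the residual
\[
G_B=\xi_s-\sum_{j\notin B:\ s_j=s}W_j\ \sim\ \mathcal N(0,\nu^2I_m),\qquad\nu^2=1+(b-1)g .
\]
Its covariance with $U_j$ is $I_m/20$ if $j\in B$, and zero otherwise. All variables are jointly Gaussian and centered, which has two consequences. First, $G_B$ is independent of the records outside $B$. Second, $\mu-20\sum_BG_B$ is uncorrelated with every $U_j$, so it is independent of $\theta$. Thus
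\begin{equation}\label{eq:finger}
\E\langle\theta,\mu\rangle=20\sum_B\E\langle\theta,G_B\rangle .
\end{equation}

Fix $B$. Let $\theta'$ be the output after every record of $B$ is replaced by $(K,0)$. It depends on the data only through the records outside $B$, so it is independent of $G_B$. Hence $\Pr(\langle\theta',G_B\rangle>\nu z)\le e^{-z^2/2}$ for $z\ge0$.

On the other hand, given $(\mu,\xi)$, the vector $G_B$ is a function of the records outside $B$. Condition on $(\mu,\xi)$ and move the records of $B$ to class $K$ one at a time. At each step, \crp\ applies to the pair consisting of the output and $G_B$. Use \eqref{eq:chain}, and then average over $(\mu,\xi)$. With $z=\sqrt{2\lambda}$, and recalling $\delta=50e^{-\lambda}\le n^{-3}$, this gives
\[
\Pr(\langle\theta,G_B\rangle>\nu z)\le e^{g\epsilon}(e^{-\lambda}+g\delta)\le51ge^{-0.9\lambda}\le2gn^{-2.7}.
\]
Apply Lemma~\ref{lem:tail} to $G_B/\nu$ and sum in \eqref{eq:finger}. Since $z+1\le2\sqrt\lambda$ and $kbg\nu\le n^{3/2}$,
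\[
\E\langle\theta,\mu\rangle\le40\,kb\nu\sqrt\lambda+40\,n^{-1.2}\sqrt m .
\]
This is at most $\sqrt m/4$ if $kb\nu\le H$ and $n$ is large. By \eqref{eq:clip} and Lemma~\ref{lem:risk},
\begin{equation}\label{eq:feasible}
kbg\le n\ \text{ and }\ kb\nu\le H\qquad\Longrightarrow\qquad\E R(\theta)\ge\frac{kbg}{20n}.
\end{equation}

We make two choices of $(k,b)$ in \eqref{eq:feasible}.
\begin{itemize}
\item Take $b=1$, so that $\nu=1$, and $k=\lfloor\min\{K-1,H,n/g\}\rfloor$. Then $N\ge\frac12\min\{(K-1)g,\,Hg,\,n\}$.
\item Take $k=K-1$ and $b=\lfloor b_*\rfloor$, where $b_*=\min\{(H^2/(k^2g))^{1/3},\,n/(kg)\}$. If $b_*\ge1$, then $kb\nu\le kb\sqrt{bg}\le H$, and
\[
N\ge\tfrac12kgb_*=\tfrac12\min\{(kH^2g^2)^{1/3},\,n\}.
\]
If $b_*<1$, then this minimum is less than $(K-1)g$. In that case the first choice already gives $N\ge\frac12\min\{Hg,\,((K-1)H^2g^2)^{1/3},\,n\}$.
\end{itemize}
If $g=n$, the first choice gives $N=n$. Otherwise $g=\Theta(\lambda/\epsilon)$ and $Hg=\Theta(\sqrt{m\lambda}/\epsilon)$. In all cases, the minimax risk is
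\begin{equation}\label{eq:lb1}
\Omega\bigg(\frac1n\min\Big\{n,\ \frac{\sqrt{m\lambda}}\epsilon,\ \Big(\frac{Km\lambda}{\epsilon^2}\Big)^{1/3}+\frac{K\lambda}\epsilon\Big\}\bigg).
\end{equation}

\textbf{Construction 2: the term $\sqrt{m/\log n}$.}
Now assume only \crp\ at strength $1/n$. Put $N=\min\{n,\sqrt{m/\log n}/640\}$. Since $m\ge C\lambda\ge3C\log n$, we can make $N$ exceed any given constant by choosing $C$ large. Give every record class $1$, and let
\[
U_j=\beta_j(\mu+W_j/20),
\]
with independent $\beta_j\sim\mathrm{Bernoulli}(N/n)$ and $W_j\sim\mathcal N(0,I_m)$. Given $\mu$, the $U_j$ are i.i.d., and we take every $P_s$ to be their common law. By \eqref{eq:clip} and $\operatorname{Var}(\sum_j\beta_j)\le N$, the vector $\zeta$ of Lemma~\ref{lem:risk} satisfies
\[
\E\|\zeta\|\le0.121N\sqrt m+\sqrt{Nm}\le N\sqrt m/8 .
\]
Given $(\beta_j)_j$, the centered Gaussian vector $\mu-20\sum_j\beta_jW_j$ is uncorrelated with the data. Hence
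\[
\E\langle\theta,\mu\rangle=\frac{20N}{n}\sum_{i=1}^n\E[\langle\theta,W_i\rangle\mid\beta_i=1].
\]
Fix $\mu$ and a vector $y$. Apply Lemma~\ref{lem:onesided} with $x=(1,\mu+y/20)$ and $\phi=\mathbb I\{\langle\theta,y\rangle>z\}$. Then average over $\mu$ and an independent $y\sim\mathcal N(0,I_m)$. On the right side of the lemma, the output is independent of $y$. With $z=\sqrt{6\log n}$ we obtain
\[
\Pr(\langle\theta,W_i\rangle>z\mid\beta_i=1)\le8n(e^{-z^2/2}+\delta)\le16n^{-2}.
\]
By Lemma~\ref{lem:tail}, for large $n$,
\[
\E\langle\theta,\mu\rangle\le20N\big(4\sqrt{\log n}+16n^{-2}\sqrt m\big)\le\frac{\sqrt m}8+\frac{320\sqrt m}n\le\frac{\sqrt m}4 .
\]
Lemma~\ref{lem:risk} gives $\E R(\theta)\ge N/(20n)$, which is the last claim of the theorem. Taking the larger of this bound and \eqref{eq:lb1} gives the first claim.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:poisson} and Corollary~\ref{cor:all}}\label{app:poisson}

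\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $\cC$ index the $c$ other i.i.d.\ records, and condition on which of the fixed records are kept. Let $k$ be the number of kept records in $\cC\cup\{i\}$, and put $h=c+1-k$. Under $\cM_q(\cD)$ we have $h\sim\mathrm{Bin}(c+1,q)$. Under $\cM_q(\cD_{-i})$ we have $h\sim1+\mathrm{Bin}(c,q)$. For $h\ge1$, the ratio of the two probability mass functions is $q(c+1)/h$.

Call $h$ good if $|h-q(c+1)|\le\epsilon q(c+1)/4$. For good $h$, the ratio lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Since $\epsilon qc/8\ge1$, the Chernoff bound shows that, under either law, $h$ fails to be good with probability at most $2e^{-\epsilon^2qc/192}\le2\delta_0$.

Given $h$, the two mechanisms keep a uniform $k$-subset of $\cC\cup\{i\}$ and of $\cC$, respectively. The proof of Lemma~\ref{lem:crowd} applies with whole records in place of the $U_j$, because DP supplies hypothesis (a) of Lemma~\ref{lem:cover}. A good $h$ satisfies $h\ge\frac34qc\ge16e^{\epsilon_0}\lambda/(\epsilon/2)^2$. So the two conditional views are related by $\approx_{\epsilon/2,7\delta_0}$. Summing over good $h$, and adding the probability of the remaining values, gives $\approx_{\epsilon,9\delta_0}$.
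\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Condition on $X_i\in E$, on which other records lie in $E$, and on the values of those outside $E$. The target and the $c$ other records in $E$ are then i.i.d.\ from $P(\cdot\mid E)$. By the Chernoff bound, $c\ge p(n-1)/2$ except with probability $e^{-p(n-1)/8}\le\delta_0$. By Theorem~\ref{thm:poisson}, the view given $X_i\in E$ is related by $\approx_{\epsilon,10\delta_0}$ to $(\cM_q(\cD_{-i}),\cD_{-i})$. The same holds for $E'$. Now apply \eqref{eq:chain}, noting that $10(1+e)\delta_0\le\delta$.
\end{proof}

\end{document}
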